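# Learning Decision Support Systems from Paired Prediction Sets: The Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision support system based on prediction sets restricts a human expert to a subset of the labels. Its designer has to learn which of $m$ conformal predictors makes the expert most accurate. It has been proposed to speed up this search by assuming counterfactual monotonicity: an expert who is right using a set would also have been right using any smaller set that contains the true label. This assumption relates two answers by one expert on one sample, yet the algorithms built on it collect only one. We ask what the assumption is worth if the system may collect several answers and must pay for each.

We show that the minimax regret over $T$ predictions is then $\Theta(\sqrt T\log\min\{m,T\})$, and that two answers per sample attain it. With a single answer, or under the weaker interventional form of the assumption, the regret can be $\Omega(T^{2/3})$. Our main contribution is the upper bound, which improves on existing two-point bandit algorithms by a factor of at least $\sqrt{\log\min\{m,T\}}$. The same algorithm settles the regret of dynamic pricing with two-option menus and i.i.d. buyers, which is $\Theta(\sqrt T\log T)$.

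## 1 Introduction

One way to help an expert with a classification task is to remove the labels that a classifier finds implausible and let her choose among the rest (Straitouri et al., 2023). Small sets make her task easy but often exclude the truth, and large sets do the opposite. The best compromise depends on how she behaves, so it has to be learned.

Straitouri and Gomez Rodriguez (2023) cast this as a bandit problem with one arm per conformal predictor, and they introduced two assumptions. *Interventional* monotonicity says that removing wrong labels helps on average. *Counterfactual* monotonicity says that it never hurts on any individual occasion. Under the second, they state a regret bound of $O(\sqrt{T\log m\log T})$.

However, the two assumptions differ only in the joint law of an expert's answers under different sets. A system that shows one set per sample never observes this law. It could do so by showing a set with a smaller one highlighted inside it and asking for a choice from each. In this work, we determine how much such extra answers are worth.

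### 1.1 Our Contributions

We let the system request any number of answers on each sample and charge it for every one. Our main result is an algorithm that requests at most two and has regret $O(\sqrt T\log\min\{m,T\})$ (Theorem 2). No algorithm does better, however many answers it requests at once (Theorem 1c).

Both the second answer and the counterfactual assumption are needed: without either one, the regret is polynomial in $m$ (Theorem 1a,b). In particular, the bound stated by Straitouri and Gomez Rodriguez does not hold in their one-answer protocol. With pairs, a bound at least as strong holds.

Finally, we obtain the exact order of the regret in dynamic pricing with menus of any fixed size $k\ge2$ (Corollary 3).

### 1.2 Further Related Work

Our work builds on two-point bandits and on best-arm identification.

Two recent papers are the closest to ours. Dai, Lin and Slivkins (2026) show that a second menu option lowers the regret of dynamic pricing from $T^{2/3}$ to $\widetilde O(\sqrt T)$. They observe that comparisons of nearby prices have small variance, and they combine such comparisons along a tree within phased elimination. We adopt this framework.

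Zuo (2026) studies adversarial losses on ordered actions with two-point feedback. His algorithm applies to our problem and has regret $O(\sqrt{T\log m}\,\log(mT))$. For pricing, it gives $O(\sqrt T\log^{3/2}T)$. He also proves an $\Omega(\sqrt T\log\min\{m,\sqrt T\})$ lower bound by hiding a perturbation at all scales. Theorem 1c uses the same idea, extended to any number of answers and to prediction sets. Thus, a regret of $\sqrt T$ up to logarithms follows from earlier work once the connection is made. The optimal upper bound is new, and it closes Zuo's gap for i.i.d. rewards in our setting. Theorem 1a,b adapts the construction of Kleinberg and Leighton (2003).

In best-arm identification, Di Castro et al. (2011) add up pairwise comparisons along paths, and Saad et al. (2023) exploit correlations between arms. Median elimination (Even-Dar et al., 2006) and the escalating challenges of Assadi and Wang (2020) avoid a union bound over unstructured arms. Our tests combine escalation with the cumulative sum statistic of Page (1954).

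## 2 Decision Support Systems with Several Answers per Case

A calibration set of size $m$ defines $m$ conformal predictors on $L$ labels. The $i$-th one keeps the labels whose score is at most the $i$-th smallest calibration score. Hence $\mathcal C_1(x)\subseteq\dots\subseteq\mathcal C_m(x)$. We call these predictors *arms*.

We use the structural causal model of Straitouri and Gomez Rodriguez (2023), and we collect the exogenous variables describing the expert and the sample into a *case* $\omega$. The case determines the features $X$, the label $Y$, and the expert's answer $f_{\hat Y}(\omega,\mathcal C)\in\mathcal C$ for each set $\mathcal C$. An empty set counts as a failure. Let
$$r(i)=\mathbb I\{f_{\hat Y}(\omega,\mathcal C_i(X))=Y\},\qquad \mu(i)=\mathbb E[r(i)],\qquad G(i)=\mathbb P[Y\in\mathcal C_i(X)].$$

Cases are i.i.d. For each case, the system picks a nonempty list of arms, receives one prediction per arm, and then observes $Y$. The horizon $T\ge2$ counts predictions, not cases. If $i_t$ is the arm behind the $t$-th prediction and $\mu^*=\max_i\mu(i)$, the regret is
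$$R(T)=\sum_{t=1}^T\big(\mu^*-\mu(i_t)\big).$$
With lists of length one, this is the original problem.

## 3 What Monotonicity Can and Cannot Buy

We state the first assumption conditionally on the label, following Straitouri et al. (2024).

**Assumption 1 (Interventional monotonicity).** If $i\le j$ and $y\in\mathcal C_i(x)$, then $\mathbb E[r(i)\mid x,y]\ge\mathbb E[r(j)\mid x,y]$.

**Assumption 2 (Counterfactual monotonicity).** If $i\le j$ and $Y\in\mathcal C_i(X)$, then $r(i)\ge r(j)$.

Under Assumption 1, we have $\mu(j)-\mu(i)\le G(j)-G(i)$ for $i\le j$. Under Assumption 2, a larger set can turn a failure into a success only by adding the true label. Therefore,
$$\mathbb E\big[(r(j)-r(i))_+\big]\le G(j)-G(i).\tag{1}$$
Since $z^2\le|z|=2z_+-z$ on $[-1,1]$, it follows that
$$\mathbb E\big[(r(j)-r(i))^2\big]\le 2\big(G(j)-G(i)\big)+\mu(i)-\mu(j).\tag{2}$$
So the counterfactual assumption controls the variance of a paired comparison, and only a system that makes paired comparisons can use this. The next theorem, proven in Appendix A, makes this precise.

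**Theorem 1.** *Let $n$ be the largest multiple of $4$ not exceeding $\min\{L-1,\ m/(4\ln m),\ T^{1/3}\}$, and suppose $n\ge32$. Take expectations also over an i.i.d. calibration set. For every algorithm:*

*(a) if it uses lists of length one, some instance satisfying Assumption 2 has $\mathbb E[R(T)]=\Omega(\sqrt{nT})$;*

*(b) some instance satisfying Assumption 1 has $\mathbb E[R(T)]=\Omega(\sqrt{nT})$;*

*(c) some instance satisfying Assumption 2 has $\mathbb E[R(T)]=\Omega(\sqrt T\log n)$.*

**Remarks.** For $m=L=T$, part (a) gives $\Omega(T^{2/3})$, which contradicts Theorem 1 of Straitouri and Gomez Rodriguez (2023). Their estimator averages a reward over the rounds in which it can be inferred, but whether it can be inferred depends on its value. For example, a smaller set containing the label is updated after a success and not after a failure. The estimator is therefore biased, and the Hoeffding step in their proof does not apply. This worst-case statement does not affect the accuracies measured in their human subject study.

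## 4 Finding the Optimal Conformal Predictor using Paired Prediction Sets

Let $\kappa=16$, and let $C_0,D_0,\lambda_0$ be large universal constants. Set
$$D=\max\{D_0,\ 1+\lceil\log_2\min\{2m,T\}\rceil\},\qquad F=\lfloor\log_2(\sqrt T/D)\rfloor,\qquad d=\min\{\lceil\log_2 2m\rceil,\ F\}.$$
If $F<1$, any arm has regret $O(D\sqrt T)$, so we assume $F\ge1$.

We first arrange the arms in a tree. From $\lceil C_02^d\ln T\rceil$ cases, run with any arm, compute the empirical coverage $\hat G$. Place arm $i$ at the point $(\hat G(i)+i/m)/2$. The nodes of depth $\ell\le d$ are the dyadic intervals $((p-1)2^{-\ell},p2^{-\ell}]$ that contain an arm. The *weight* $w_v$ of a node is its length. Every node counts as its own ancestor.

The algorithm keeps a set $S$ of nodes of equal depth, called *leaves*. We identify each leaf with its smallest arm.

**Algorithm 1 (Paired Elimination).** Start with $S=\{\text{root}\}$. For $s=1,\dots,F$:

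1. If $s\le d$, replace each $v\in S$ by its children. If $v$ has two children, with smallest arms $i<j$, *screen* them: average $r(i)-r(j)$ over $\lceil C_0\ln T/w_v\rceil$ cases, and discard the right child if the average exceeds $3\kappa w_v$.
2. Set $S\leftarrow\mathrm{Prune}(S,\epsilon_s,\lambda_s)$, where $\epsilon_s=2^{-s}$ and $\lambda_s=\lambda_0(1+F-s)$.

Afterwards, use the arm $a_{\rm root}$ computed by the last call to Prune. Stop as soon as $T$ predictions have been made.

To *compare* two leaves $i,j$ at a common ancestor $v$ with *strength* $N$ is to average $r(i)-r(j)$ over $\lceil Nw_v\rceil$ fresh cases. By Eq. 2, the result will have variance $O(1/N)$. The weights at each depth sum to at most one, so one comparison at every node costs $O(ND)$ predictions.

Take $N=D/\epsilon^2$ and add up comparisons along paths from the root. This estimates any *given* leaf to within $O(\epsilon)$ at a cost of $D^2/\epsilon^2$. Estimating *all* leaves through a union bound costs another factor $D$ and leads to regret $D^{3/2}\sqrt T$. Median elimination does not help directly, because discarding half of the leaves may leave the upper levels as expensive as before.

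Our procedure avoids the union bound as follows. It solves a few random subtrees very precisely and enters their winners in a cheap tournament. Along a typical downward path, the accuracy of the champions then almost never rises. If the tournament has lost the best leaf, however, the accuracy rises along that leaf's path. Sequential tests detect such a rise, and the detections are rare enough that each can be resolved precisely.

**Algorithm 2 ($\mathrm{Prune}(S,\epsilon,\lambda)$).** Let $\mathcal T$ be the tree formed by the ancestors of $S$. Set
$$h=\lceil13\log_2D\rceil,\qquad \eta=\epsilon/h,\qquad \bar\tau=\lfloor\log_2h\rfloor-1,\qquad N_\tau=8^\tau\lambda D/\epsilon^2 .$$
A *precise* comparison has strength $\lambda D^5/\epsilon^2$, and a *rough* one has strength $\lambda h^5/\epsilon^2$.

1. **Audits.** For a leaf $v$, let $b_v=v$. Otherwise, let $b_v$ be the winner of a precise comparison at $v$ between its children's arms $b$. An only child wins by default. These comparisons are made on demand: to *audit* $v$ is to make those needed to compute $b_v$.

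2. **Champions.** Sample each node independently with probability $D^{-6}$, and audit the sampled nodes. If $v$ is sampled or is a leaf, let $c_v=b_v$. Otherwise, let $c_v$ be the winner of a rough comparison at $v$ between its children's champions.

3. **Escalating tests.** Assign tiers to the edges from the root downward. The edge from $u$ to its parent starts at the tier of the edge above it, or at tier $0$ if there is none. At tier $\tau$, compare $c_u$ with the parent's champion, at the parent, with strength $N_\tau$.

   Consider each ancestor $v$ joined to $u$ only by edges of tier $\tau$. The sum of the tier-$\tau$ results between them estimates $\mu(c_u)-\mu(c_v)$. The test *fires* if one of these sums exceeds $2^{-\tau}\epsilon$. If it fires with $\tau<\bar\tau$, raise this edge's tier by one and repeat. If it fires with $\tau=\bar\tau$, audit $u$ and skip the edges below $u$.

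4. **Promotion.** Compare each champion roughly with its parent's champion. For each audited $u$, compare $b_u$ roughly with $c_u$, at $u$. If $v$ is an ancestor at most $h+1$ levels above $u$, adding up these results gives an estimate $g(u,v)$ of $\mu(b_u)-\mu(c_v)$. Proceed from the leaves upward: whenever $u$ is audited and $g(u,v)>2\eta$ for the ancestor $v$ exactly $h+1$ levels above it, audit the parent of $u$.

   Then define $a_v$ as follows. If $v$ has an audited ancestor, let $a_v=b_v$. Otherwise, let $a_v$ be the arm $b_u$ with the largest positive $g(u,v)$, or $c_v$ if there is none.

5. **Elimination.** Compare each $a_u$ with its parent's arm $a$, at the parent, with strength $N_0$. Let $\hat g(u)$ be the sum of the results from the root to $u$. A node *passes* if $\hat g(v)\ge-(\kappa+6)\epsilon$ for all its ancestors $v$. Return $S'=\{a_u:u\text{ passes}\}$.

The following theorem, proven in Appendix B, is our main result.

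**Theorem 2.** *Under Assumption 2, for every calibration set of size $m\ge2$ and every $T\ge2$, Paired Elimination requests at most two predictions per case and satisfies*
$$\mathbb E[R(T)]=O\big(\sqrt T\log\min\{m,T\}\big).$$

By Theorem 1c, this is the minimax rate over classification tasks, for every limit $k\ge2$ on the length of the lists, including $k=\infty$.

## 5 Application to Dynamic Pricing

In the model of Dai et al. (2026), $T$ buyers have i.i.d. values in $[0,1]$. Each is offered a menu of options $(q,p)\in[0,1]^2$, where $q$ is a probability of receiving the item and $p$ is a payment. A buyer of value $z$ picks the option maximizing $qz-p$, or declines, and breaks ties toward larger $q$. The seller observes the choice and competes with the best posted price.

Dai et al. show that infinite menus have regret $\Theta(\sqrt T)$ and that two options match this up to logarithmic factors. We determine the factor (proof in Appendix C).

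**Corollary 3.** *For every fixed $k\ge2$, the minimax regret with menus of at most $k$ options is $\Theta(\sqrt T\log T)$.*

## 6 Discussion and Limitations

**Expert behavior.** We apply the causal model to two answers on the same case, so we assume that being asked about one set does not change the answer on the other. This holds if the expert ranks the labels upon seeing the sample and picks the best available one. Whether real experts behave this way is an empirical question. Eq. 1 is the only consequence of Assumption 2 that we use, and paired data can test it.

**Protocol.** The lists are chosen before any answer on the case is seen. Theorem 1c does not cover interactive questioning.

**Number of labels.** Our bounds match when $L$ is at least a fixed power of $\min\{m,T\}$. For fewer labels, we do not determine the optimal logarithmic factor.

**Constants.** Our constants are far too large for practical use, and we report no experiments. At realistic sample sizes, a simpler paired algorithm with an extra logarithmic factor is likely to be preferable.

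## 7 Conclusions

We have studied what counterfactual monotonicity is worth when learning a decision support system. With one answer per case, the regret remains polynomial in the number of conformal predictors. With two, it falls to $\Theta(\sqrt T\log\min\{m,T\})$, and further simultaneous answers improve it by at most a constant factor.

## A Proof of Theorem 1

Take a single feature vector and labels $0,\dots,L-1$ with strictly increasing conformal scores. Let $\mathbb P[Y=0]=1/2$ and $\mathbb P[Y=j]=1/(2n)$ for $1\le j\le n$. With probability at least $1-(n+1)e^{-m/(2n)}\ge1/2$, the calibration set contains all the labels $0,\dots,n$. Condition on this event. The available sets are then exactly $\{0,\dots,j\}$ for $0\le j\le n$, and we index them by $j$.

Let $f$ satisfy $f(0)=f(n)=0$ and $|f(j)-f(j-1)|\le1/n$. Then $p_j=1-j/n+f(j)$ is nonincreasing, from $1$ to $0$. Define the expert's answer on set $j$ as follows:

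- If $Y\ge1$, she answers $\min\{Y,j\}$.
- If $Y=0$, she answers $0$ when $U_j<p_j$ and $j$ otherwise, where $U_j$ is uniform on $[0,1)$.

Then $\mu(j)=(1+f(j))/2$. If the $U_j$ are all equal, Assumption 2 holds. If they are independent, Assumption 1 holds. With lists of length one, these two experts generate the same data, so (a) follows from the proof of (b). Below, $\mathbb P_0$ is the law of the interaction when $f=0$.

**Part (b).** Take independent $U_j$ and $f=\delta\,\mathbb I\{j=j^*\}$. Here $\delta=\sqrt{n/T}/16\le1/n$, and $j^*$ is uniform on $\{n/4,\dots,3n/4-1\}$.

Only predictions on the set $j^*$ distinguish $\mathbb P_{j^*}$ from $\mathbb P_0$. Each contributes at most $10\delta^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_{j^*})$, because both success probabilities lie in $[1/4,7/8]$. Averaged over $j^*$, the divergence is therefore at most $20\delta^2T/n$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/5$.

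The expected fraction of predictions made on $j^*$ is thus at most $2/n+1/5\le1/2$. The regret is at least $\delta T/4=\sqrt{nT}/64$.

**Part (c).** Take equal $U_j=U$. Let $H=\ln(n/4)$ and
$$\phi(z)=\ln\frac{1/4}{\min\{\max\{|z|,1/n\},1/4\}}\in[0,H].$$
This function is $n$-Lipschitz and vanishes for $|z|\ge1/4$. Let $\theta$ be uniform on $[1/4,3/4]$, and let $I=\int_{\mathbb R}\ln^2|1-1/t|\,dt$, which is finite and greater than $1$. Clipping is a contraction on the logarithmic scale, so for all $z,z'$,
$$\mathbb E_\theta[\phi(z-\theta)]\le1,\qquad \mathbb E_\theta\big[(\phi(z-\theta)-\phi(z'-\theta))^2\big]\le2\int\ln^2\frac{|z-\theta|}{|z'-\theta|}\,d\theta=2I|z-z'|.\tag{3}$$

Set $f(j)=\delta\phi(j/n-\theta)$ with $\delta=1/(8\sqrt{IT})\le1/(2n)$. Then $\max_jf(j)=\delta H$.

When $Y=0$, a list of $k$ arms reveals which of at most $k+1\le2k$ cells $[p_{j'},p_j)$ contains $U$. A cell has probability $(j'-j)/n$ under $\mathbb P_0$, and at least half of this under $\mathbb P_\theta$. Bounding KL by $\chi^2$, the divergence from this list is at most
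$$\sum_{\text{cells}}\frac{2\,(f(j)-f(j'))^2}{(j'-j)/n}.$$
By Eq. 3, its average over $\theta$ is at most $8I\delta^2k$. Cases with $Y\ge1$ carry no information.

The law of the lists under $\mathbb P_0$ does not depend on $\theta$. The chain rule therefore gives $\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le8I\delta^2T=1/8$, and the average total variation distance is at most $1/4$.

Let $j_t$ be the set behind the $t$-th prediction. The statistic $\sum_t\phi(j_t/n-\theta)$ lies in $[0,TH]$. By Eq. 3, its mean under $\mathbb P_0$, averaged over $\theta$, is at most $T$. Hence the average regret is at least
$$\tfrac{\delta T}{2}\big(H-1-H/4\big)=\Omega(\sqrt T\log n).\qquad\blacksquare$$

## B Proof of Theorem 2

Throughout, $C$ and $c$ are positive universal constants that may change from line to line.

### B.1 The tree and the screens

Call the tree *valid* if $G(j)-G(i)\le\kappa w_v$ for all arms $i\le j$ in every node $v$.

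To see that this is likely, generate the first arm that covers $Y$ by applying the inverse of $G$ to a uniform variable $\xi$. By Chernoff's bound, with probability at least $1-1/T$, every dyadic interval of length at least $2^{-d}$ receives a fraction of the initial draws of $\xi$ that is at least half its length. On this event, suppose $G(j)-G(i)>16w_v$. Then $(G(i),G(j)]$ contains a dyadic interval of length $8w_v$, so $\hat G(j)-\hat G(i)\ge4w_v$. But arms in $v$ satisfy $\hat G(j)-\hat G(i)\le2w_v$. So the tree is valid.

Fix a valid tree. Consider a screen at $v$, and let $\gamma=\mu(i)-\mu(j)$. By Eq. 2 and Bernstein's inequality, its average is within $\kappa w_v+|\gamma|/2$ of $\gamma$, except with probability $T^{-3}$. Also, $\gamma\ge-\kappa w_v$ by Eq. 1. So, except with this probability, the screen keeps the right child if $\gamma\le\kappa w_v$ and discards it if $\gamma>8\kappa w_v$.

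There are at most $2^d\le T$ screens. We analyze the process in which every decision violating these two rules is corrected. Together with the event that the tree is invalid, this changes the expected regret by at most $2$.

In the corrected process, a screen never discards a node containing an optimal arm. Moreover, summing the permitted drops along a path shows that every leaf below $v$ has mean in $[\mu(i_v)-16\kappa w_v,\ \mu(i_v)+\kappa w_v]$, where $i_v$ is the smallest arm in $v$. By Eq. 2, any two leaves $i,j$ below $v$ satisfy
$$\mathbb E[(r(i)-r(j))^2]\le19\kappa w_v.\tag{4}$$

In a call to Prune, all weights are at least $\epsilon$. In particular, a comparison at $v$ with strength $N$ uses at most $4Nw_v$ predictions.

**Lemma 4.** *In a call to Prune, consider a sequence of at most $k$ comparisons of strength $N$ between given leaves. Let $\zeta$ be the largest absolute error of a sum of consecutive results. Then*
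$$\mathbb P[\zeta>x]\le2\exp\big(-cN\min\{x^2/k,\ x\epsilon\}\big).$$

*Proof.* A centered variable $Z$ with $|Z|\le2$ satisfies $\mathbb E e^{tZ}\le e^{t^2\mathbb EZ^2}$ for $|t|\le1/2$. By Eq. 4, the error $\xi$ of one comparison therefore satisfies $\mathbb Ee^{t\xi}\le e^{19\kappa t^2/N}$ for $|t|\le N\epsilon/2$. The errors are independent, and $\zeta$ is at most twice their largest absolute partial sum. Apply Doob's maximal inequality and optimize over $t$. ∎

### B.2 One call to Prune

For $v\in\mathcal T$, let $\nu(v)$ be the largest mean of a leaf of $S$ below $v$. Define
$$V=\nu(\text{root}),\qquad\Delta(i)=V-\mu(i),\qquad\rho=\max_{i\in S}\Delta(i),$$
$$W(S)=\frac1D\sum_{v\in\mathcal T}w_v\big(V-\nu(v)\big)+\frac{\rho}{\sqrt D}.$$
The tree has at most $D$ levels and $2^D$ nodes. We take $D_0$ large enough that $D\ge2h^2$.

**Lemma 5.** *Conditionally on the past, a call with $\lambda\ge\lambda_0$ has the following properties.*

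*(i) It makes at most $C\lambda D^2/\epsilon^2$ predictions in expectation. The expected sum of $\Delta$ over these predictions is at most $C\lambda D^2\epsilon^{-2}(\epsilon+W(S))$.*

*(ii) Any given $i\in S$ with $\Delta(i)\le\kappa\epsilon$ belongs to $S'$ with probability at least $1-Ce^{-c\lambda}$.*

*(iii) The $L^2$ norms of $\Delta(a_{\rm root})$ and $W(S')$ are at most $C\epsilon+W(S)/8$.*

*Proof.* Imagine that every potential comparison of Steps 1–4 is made in advance, on its own cases, in this order:

1. the whole precise tournament;
2. the sampling and all rough comparisons, including $b_u$ against $c_u$ for every $u$;
3. every edge at every tier.

The procedure reads and pays for only the comparisons it needs. This does not change its law. Let $\mathcal F$ be the $\sigma$-field generated by the first two items. Given $\mathcal F$, the tier comparisons are independent.

**Clean nodes.** Let $\eta'=\eta/(2h)$. A precise comparison is *accurate* if its error is at most $\epsilon/D^2$. A rough one is accurate if its error is at most $\eta'$.

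A node $u$ is *clean* if all precise comparisons are accurate, and so are all rough comparisons made at nodes at most $h+1$ levels below an ancestor of $u$. There are at most four rough comparisons per node. By Lemma 4, for $\lambda_0$ large,
$$\mathbb P[u\text{ is not clean}]\le2^{D+1}e^{-c\lambda D}+D2^{h+5}e^{-c\lambda h}\le D^{-6}e^{-c\lambda}.\tag{5}$$

If $v$ is clean, the following hold:

- **(K1)** Every node $u$ has $\mu(b_u)\ge\nu(u)-\epsilon/D\ge\nu(u)-\eta'$.
- **(K2)** In the $h$ levels below $v$, passing from a child's champion to its parent's champion lowers the mean by at most $\eta'$.
- **(K3)** Every $g(u,v)$ has error at most $(h+2)\eta'\le\eta$. Together with (K1), this gives $\mu(a_v)\ge\mu(c_v)-\eta$.

**Regular nodes.** Group the nodes of each depth $\ell\ge h$ by their ancestor $h$ levels up. A node is *exceptional* if its value $\nu$ is strictly larger than that of every sampled node in its group.

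Order a group by decreasing $\nu$. Its $k$-th node is exceptional with probability at most $(1-D^{-6})^k$, so the group contains at most $D^6$ exceptional nodes in expectation. The expected weight of the exceptional nodes at one depth is therefore at most $D^62^{-h}\le D^{-7}$.

A node is *regular* if it is clean and has no exceptional ancestor. This property is $\mathcal F$-measurable and is inherited by ancestors. At one depth, the nodes below any $v$ have total weight at most $w_v$. With Eq. 5, this gives
$$\sum_{u\in\mathcal T}w_u\,\mathbb P[u\text{ is not regular}]\le D\,(D^{-6}+D\cdot D^{-7})=2D^{-5}.\tag{6}$$

Let $u$ be regular, and let $v$ be an ancestor of $u$. We claim that
$$\mu(c_u)\le\mu(c_v)+\eta,\qquad\text{and}\qquad\nu(u)\le\mu(c_v)+\eta\ \text{ if $u$ is at least $h$ levels below $v$.}\tag{7}$$
If $u$ is fewer than $h$ levels below $v$, this follows from (K2). Otherwise, the ancestor of $u$ exactly $h$ levels below $v$ is not exceptional. So some sampled node $u'$ in its group has $\nu(u')\ge\nu(u)$. By (K1) and (K2), $\mu(c_v)\ge\nu(u')-(h+1)\eta'\ge\nu(u)-\eta$. Both inequalities follow.

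**Errors of the tests.** Let $\zeta_\tau(u)$ be the largest absolute error of a sum of consecutive tier-$\tau$ results on the path from the root to $u$. By Lemma 4,
$$\mathbb P\big[\zeta_\tau(u)>x2^{-\tau}\epsilon\ \big|\ \mathcal F\big]\le2e^{-c\lambda2^\tau x}\qquad\text{for }x\ge1/2.\tag{8}$$

Suppose $u$ is regular. We have $\eta\le2^{-\bar\tau}\epsilon/2$. By Eq. 7, a tier-$\tau$ test can therefore fire on the path to $u$ only if $\zeta_\tau(u)>2^{-\tau}\epsilon/2$. This has two consequences.

- Step 3 audits $u$ with conditional probability at most $2e^{-c\lambda2^{\bar\tau}}\le D^{-6}$, since $2^{\bar\tau}>h/4$.
- The conditional expectation of the total strength that Step 3 spends on the edge above $u$ is at most $N_0(1+\sum_\tau8^{\tau+1}\cdot2e^{-c\lambda2^\tau})\le CN_0$.

If $u$ is not regular, this total strength is still at most $h^3N_0$.

**Proof of (i).** Step 4 never audits a regular node. Indeed, let $p$ be regular with child $u$, and let $v$ be $h$ levels above $p$. By (K3) and Eq. 7,
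$$g(u,v)\le\nu(p)-\mu(c_v)+\eta\le2\eta.$$
Combining this with the sampling rate, the bound for Step 3 and Eq. 6, the audited nodes have expected total weight at most $CD^{-5}$. Auditing $u$ takes at most $4\lambda D^6w_u/\epsilon^2$ predictions. All rough comparisons together take at most $C\lambda Dh^5/\epsilon^2$.

So precise and rough comparisons take at most $C\lambda D^{3/2}/\epsilon^2$ predictions in expectation. Each has $\Delta\le\rho\le\sqrt D\,W(S)$, which is within the claimed bounds.

Steps 3 and 5 take at most $CN_0D=C\lambda D^2/\epsilon^2$ predictions in expectation. On the edge above a regular node, they use only the arms $c_v$ and $a_v$ of its two endpoints, and $\Delta(a_v)\le\Delta(c_v)+\eta$ by (K3). Using Eq. 6 for the other edges, their expected sum of $\Delta$ is at most
$$CN_0\Big(\mathbb E\sum_{v\in\mathcal T}w_v\Delta(c_v)+D\eta+h^3D^{-5}\rho\Big).\tag{9}$$

To bound the remaining sum, draw an independent uniform point of $(0,1]$. Let $v_0,\dots,v_k$ be the nodes of $\mathcal T$ that contain it, from the root downward. A node $v$ appears in this list with probability $w_v$. By Eq. 6, $v_k$ is regular except with probability $2D^{-5}$. When it is regular, Eq. 7 gives
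$$\Delta(c_{v_\ell})\le V-\nu(v_{\ell+h})+\eta\qquad\text{for }\ell\le k-h,$$
and each of the last $h$ terms is at most $\rho$. Therefore,
$$\mathbb E\sum_vw_v\Delta(c_v)\le\sum_vw_v\big(V-\nu(v)\big)+D\eta+(h+2D^{-4})\rho\le CD\big(\epsilon+W(S)\big).$$
Substituting into Eq. 9 proves (i).

**Good leaves are represented at all their ancestors.** For a leaf $i$, let $\zeta(i)=\sum_\tau\zeta_\tau(i)$. By Eq. 8, $\mathbb P[\zeta(i)>2x\epsilon]\le Ce^{-c\lambda x}$ for $x\ge1$. We claim that, if $i$ is clean, then
$$\mu(a_v)\ge\mu(i)-3\epsilon-\zeta(i)\qquad\text{for every ancestor $v$ of $i$.}\tag{10}$$

First, let $z$ be an ancestor of $i$ that has no audited ancestor, and let $v$ be an ancestor of $z$. Tiers never decrease along a downward path, so the edges between $v$ and $z$ form at most one run per tier. The final test at the bottom of the run of tier $\tau$ did not fire. Hence the results along that run sum to at most $2^{-\tau}\epsilon$. Adding over the runs gives
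$$\mu(c_v)\ge\mu(c_z)-2\epsilon-\zeta(i).\tag{11}$$

If $i$ has no audited ancestor, take $z=i$ and use (K3). Otherwise, let $u$ be its highest audited ancestor. There are three cases.

- If $v$ is $u$ or lies below it, then $a_v=b_v$, and (K1) applies.
- If $v$ is at most $h+1$ levels above $u$, then (K3) and the choice of $a_v$ give $\mu(a_v)\ge\mu(b_u)-2\eta\ge\mu(i)-3\eta$.
- If $v$ is higher, let $z$ be the ancestor $h+1$ levels above $u$. The parent of $u$ was not audited, so $g(u,z)\le2\eta$. Hence $\mu(c_z)\ge\mu(i)-4\eta$. Eq. 11 and (K3) now give $\mu(a_v)\ge\mu(i)-5\eta-2\epsilon-\zeta(i)$.

Since $5\eta\le\epsilon$, Eq. 10 follows.

**Proof of (ii).** Let $\xi_u$ be the largest absolute error of $\hat g(v)$, as an estimate of $\mu(a_v)-\mu(a_{\rm root})$, over the ancestors $v$ of $u$. Conditionally on Steps 1–4, Lemma 4 gives
$$\mathbb P[\xi_u>x\epsilon]\le2e^{-c\lambda\min\{x^2,\,xD\}}.\tag{12}$$
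With probability at least $1-Ce^{-c\lambda}$, the leaf $i$ is clean, $\zeta(i)\le2\epsilon$ and $\xi_i\le\epsilon$. In that case, Eq. 10 gives
$$\hat g(v)\ge\mu(i)-5\epsilon-V-\epsilon\ge-(\kappa+6)\epsilon$$
for every ancestor $v$ of $i$. So $i$ passes, and $a_i=i$ belongs to $S'$.

**Proof of (iii).** Apply Eqs. 5 and 10 to a best leaf of $S$. This gives $\|\Delta(a_{\rm root})\|_2\le C\epsilon+D^{-3}\rho$.

Let $u$ be an ancestor of some $a_v\in S'$, where $v$ passes. Either $v$ is an ancestor of $u$, or $u$ is an ancestor of $v$ and so passes itself. In both cases, $u$ lies above a leaf of $S'$ whose mean is at least $\mu(a_{\rm root})-(\kappa+6)\epsilon-\xi_u$. The best mean in $S'$ is at most $V$, so
$$W(S')\le2\Delta(a_{\rm root})+C\epsilon+\frac1D\sum_{u\in\mathcal T}w_u\xi_u+\frac{\max_u\xi_u}{\sqrt D}.$$
By Eq. 12, $\|\xi_u\|_2\le C\epsilon$. By Eq. 12 and a union bound over the $2^D$ nodes, $\|\max_u\xi_u\|_2\le C\sqrt D\,\epsilon$. Since $2D^{-3}\rho\le W(S)/8$, this proves (iii). ∎

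### B.3 Summing over the phases

Let $S_s$ be the input of the $s$-th call to Prune, and let $S'_s$ be its output. Write $V_s$, $\rho_s$ and $W_s$ for the quantities attached to $S_s$. Let $\Lambda_s$ be the value of $\Delta(a_{\rm root})$ in that call.

Passing from $S'_{s-1}$ to $S_s$ keeps every arm and adds at most one level. Each new arm has mean within $16\kappa\epsilon_s$ of an old one. Hence $W_s\le2W(S'_{s-1})+C\epsilon_s$, where $W(S'_0)=0$. Lemma 5(iii) then gives $\|W_s\|_2\le C\epsilon_s+\|W_{s-1}\|_2/4$. By induction,
$$\|W_s\|_2\le C\epsilon_s,\qquad\|\Lambda_s\|_2\le C\epsilon_s.\tag{13}$$
The root always passes, so $V_{s+1}\ge V_s-\Lambda_s$.

Fix an optimal arm. Let $\mathcal E_t$ be the event that one of the first $t$ calls removes the leaf containing it. Outside $\mathcal E_{s-1}$, this leaf belongs to $S_s$ and has mean at least $\mu^*-\kappa\epsilon_s$. For $s\le d$, this follows from Eq. 1 and validity. For $s>d$, it holds because $2^{-d}\le1/(2m)$, so each leaf contains only one arm.

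By Lemma 5(ii) and the choice of $\lambda_t$, we have $\mathbb P[\mathcal E_t]\le C16^{-(F-t)}$. Considering the first removal, if there is one, gives
$$\mu^*-V_s\le\kappa\epsilon_s+\sum_{t<s}\mathbb I\{\mathcal E_t\}\,(\kappa\epsilon_t+\Lambda_t).$$
By the Cauchy–Schwarz inequality, Eq. 13 and $\epsilon_t=2^{F-t}\epsilon_F$,
$$\mathbb E[\mu^*-V_s]\le\kappa\epsilon_s+C\sum_{t<s}4^{-(F-t)}\epsilon_t\le C\epsilon_s.\tag{14}$$

Every prediction contributes nonnegative regret. It therefore suffices to bound the regret of completing all phases and then making $T$ further predictions. There are four contributions.

**Calls to Prune.** By Lemma 5(i) and Eqs. 13 and 14, call $s$ has expected regret at most $C\lambda_sD^2/\epsilon_s$. The total is at most
$$CD^2\sum_{s\le F}(1+F-s)2^s\le CD^22^F\le CD\sqrt T.$$

**The final arm.** Its expected regret is at most $T\,\mathbb E[\mu^*-V_F+\Lambda_F]\le CT\epsilon_F\le CD\sqrt T$.

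**Building the tree.** This costs at most $C2^d\ln T\le C\sqrt T$. For the last inequality, use $2^d\le\sqrt T/D$ if $D\ge\frac14\log_2T$, and use $2^d\le2T^{1/4}$ otherwise.

**Screens.** Phase $s\le d$ has at most $2^s$ screens, each using at most $C2^s\ln T$ cases. A case on arms $i<j$ has regret at most $2(\mu^*-V_s+\rho_s)+|\mu(i)-\mu(j)|$. By Eqs. 13 and 14, the first term has expectation at most $C\sqrt D\,2^{-s}$.

By Eq. 1, the increases of $\mu$ sum to at most $1$, so $\mu$ has total variation at most $3$. The intervals $[i,j]$ screened in one phase are disjoint, so the second terms sum to at most $3$. Over all phases, the screens therefore cost at most $C\sqrt D\,2^d\ln T\le C\sqrt{DT}$.

Altogether, $\mathbb E[R(T)]\le CD\sqrt T$. Since $D=O(\log\min\{m,T\})$, the theorem follows. ∎

## C Proof of Corollary 3

**Upper bound.** Appendix B uses only that rewards lie in $[0,1]$, that Eq. 1 holds for a nondecreasing $G$ with values in $[0,1]$, and that the tree is valid.

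Take $m=T$ prices $p_i=i/m$. For a buyer of value $z$, let $r(i)=p_i\,\mathbb I\{z\ge p_i\}$. Then Eq. 1 holds with the known function $G(i)=p_i$, so we build the tree from $\hat G=G$. Rounding the best price down to the grid loses at most $1/T$ per buyer.

For $i<j$, the menu $\{(\frac12,\frac{p_i}2),\ (1,\frac{p_i+p_j}2)\}$ reveals $r(i)$ and $r(j)$ and earns their average (Dai et al., 2026, Lemma 3.1). A posted price serves as a pair of equal arms. Theorem 2 with horizon $2T$ now gives regret $O(\sqrt T\log T)$.

**Lower bound.** Take $\phi$, $H$ and $\theta$ as in Appendix A, with $n=\lfloor T^{1/3}\rfloor$ and $\delta=c/\sqrt{kT}$. Give the value $z$ an atom of mass $1/2$ at $0$, and set
$$\mathbb P[z\ge p]=\frac1{4p}+\delta\,\phi(2p-1-\theta)\qquad\text{for }p\in[1/2,1].$$
For large $T$, the density on $(1/2,1)$ is at least $1/8$. Let $\mathbb P_0$ correspond to $\delta=0$.

A menu with $k$ options reveals which of at most $k+1$ intervals contains $z$. As in Appendix A, Eq. 3 bounds the average divergence by $Ck\delta^2$ per buyer. For small $c$, the average total variation distance is thus at most $1/4$.

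Let $q(\cdot)$ be the nondecreasing allocation rule induced by a menu. By the payment identity of Myerson (1981), the menu earns $\int p\,\mathbb P[z\ge p]\,dq(p)$, where $dq$ has total mass at most one. This is at most
$$\tfrac14+\delta\int\phi(2p-1-\theta)\,dq(p).$$
The posted price $(1+\theta)/2$ earns at least $1/4+\delta H/2$. The final step of Appendix A now gives an average regret of at least
$$\delta T\,(H/2-1-H/4)=\Omega\big(\sqrt{T/k}\,\log T\big).\qquad\blacksquare$$
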